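# Newton Informed Search for Computing All Solutions of Nonlinear Elliptic Equations at Quasi-Polynomial Cost per Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton informed neural operators compute several solutions of a nonlinear PDE by iterating a learned Newton step. They leave open how many solutions exist, where the iteration should start, and when every solution has been found. We answer these questions for semilinear elliptic equations on a cube of side $L$, in any dimension $d$, after a small random perturbation of the forcing and of one parameter. The result covers every nonlinearity that is bounded in $C^2$ and makes the equation non-monotone. The number of solutions is then $\exp(\Theta(L^d))$ with high probability. We give a search, pruned by the Newton loss, that almost surely returns exactly one certified initial guess for each solution, stable or unstable. Its expected number of steps is at most $\exp(C(\log L)^{2d})$ times the expected number of solutions, which is optimal up to this quasi-polynomial factor. Any learned operator can supply the Newton steps used for pruning, and its errors never cause a solution to be lost.

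## 1 Introduction

Many models of pattern formation have a large number of steady states, and a numerical study of such a model is incomplete until all of them are known. Hao, Liu and Yang [1] proposed to learn the Newton step of the equation with a neural operator, trained on the residual of the linearized equation. They call this residual the *Newton loss*. Iterating the operator from different initial guesses gives different solutions. Their theory concerns the accuracy of one step. It does not say which guesses to use, and they note that even the number of solutions may be unknown.

We study the problem of computing *all* solutions of
$$
\begin{cases}\mathcal Lu=\lambda f(u)+g_0+g,& x\in\Omega=(0,L)^d,\\ u=0,&x\in\partial\Omega,\end{cases}\qquad \mathcal L=-\Delta+1. \tag{1}
$$
Here $g_0$ is an arbitrary bounded forcing and $g$ is a random perturbation. After rescaling, large $L$ corresponds to the small diffusion coefficient $L^{-2}$ on the unit cube.

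Let $\mathcal N$ be the number of solutions. We show that $\mathcal N$ is exponential in the volume of $\Omega$, so the meaningful measure of efficiency is the cost per solution. Our main result is a method, the **Newton informed search**, that finds every solution, knows when it has finished, and satisfies
$$
\mathbb E[\text{number of steps}]\le \exp\big(C(\log L)^{2d}\big)\,\mathbb E\mathcal N. \tag{2}
$$
A step consists of one linearization of the equation and polynomially many arithmetic operations. Any complete method must produce $\mathcal N$ outputs, so (2) is nearly optimal.

The search sweeps through the domain cell by cell. It retains the partial solutions whose Newton loss can be made small on the region already visited. Two estimates control its cost.

The first shows that approximate solutions outnumber true solutions only by a polynomial factor on average. This holds although the relevant dimension grows like $L^d$ and some solutions may be very badly conditioned.

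The second controls dead ends. If the unvisited region is a cube of side $\ell$, the untested equations along its surface inflate the number of partial solutions by roughly $\exp(C\ell^{d-1}\log^2L)$. Its interior, however, can be filled in at least $\exp(c\ell^d)$ ways on average. The volume term dominates until $\ell$ is of order $\log^2L$, and this produces the factor in (2).

Section 2 reviews earlier work. Section 3 describes the search and states the theorems, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Background and Related Works

### 2.1 Nonlinear PDEs with multiple solutions

The Sard–Smale theorem [2] shows that equations such as (1) have finitely many solutions for generic forcing, but gives no bound. Computer-assisted proofs verify individual solutions [3]. Combining local sub- and supersolutions to obtain many solutions in a heterogeneous medium is a classical idea [4], and we use it below.

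For elastic lines and manifolds in Gaussian random potentials, the mean number of equilibria has been computed with the Kac–Rice formula [5, 6]. A Jacobian-weighted ensemble is used to sample and count equilibria in [7]. In this paper, the Kac–Rice integral serves to compare the running time of an algorithm with the size of its output.

### 2.2 Related works

**Learning methods.** Besides [1], recent approaches include randomized networks with constructed initial guesses [8] and autoregressive generation of solution sets [9]. The evidence that these methods find all solutions is experimental.

**Deflation and continuation methods.** Deflation [10], saddle dynamics [11] and filtered multilevel methods [12] often find many solutions, without a general guarantee of completeness. Homotopy continuation finds all isolated solutions of a polynomial discretization [13]. Its cost is governed by the number of complex solutions, which can be exponentially larger than the number of real ones. The average-case theory around Smale's 17th problem [14] concerns one complex zero.

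**Subdivision methods.** Our search is a branch-and-prune method. Its closest algorithmic predecessor is the linear programming exclusion test of Yamamura, Kawata and Tokue [15]. Extracting a rigorous certificate from an inexact solver is also a known device [16]. Complexity bounds for grid and subdivision methods appear in [17, 18, 19], and bounding the number of boxes by an integral is the idea of continuous amortization used in [19]. These bounds contain factors exponential in the dimension that are unrelated to the number of zeros.

We also use a global finite-dimensional reduction in the tradition of [20], and spectral averaging in the spirit of Wegner [21]. To our knowledge, (2) is the first bound for computing all solutions of a class of non-monotone elliptic PDEs that is nearly linear in their expected number.

## 3 Newton Informed Search

### 3.1 Review of Newton's method and the reduced equation

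Newton's method for (1) replaces $u$ by $u+\delta u$, where
$$
(\mathcal L-\lambda f'(u))\,\delta u=-(\mathcal Lu-\lambda f(u)-g_0-g),\qquad \delta u|_{\partial\Omega}=0. \tag{3}
$$

**Assumption 1.**

**(i)** $f\in C^2(\mathbb R)$, and $|f|,|f'|,|f''|,|g_0|\le M$.

**(ii)** $\sup f'>1$.

**(iii)** $L$ and $1/h$ are integers, $h\le h_0(d,f,M)$, and $\Omega$ is divided into $N=(L/h)^d$ cubic cells of side $h$. The function $g$ is constant on each cell. Its values are independent with density $(2\sigma)^{-1}e^{-|t|/\sigma}$, where $\sigma>0$.

**(iv)** $\lambda$ is independent of $g$ and uniform on an interval $I\subset[1,2]$ with $|I|\ge L^{-d}$.

**Remark 1.** Condition (i) corresponds to the hypothesis $f\in W^{2,\infty}(\mathbb R)$ of [1]. If $\lambda\sup f'\le1$, the equation is strictly monotone and has exactly one solution. Condition (ii) excludes this case. In (iii), $\sigma$ may be arbitrarily small. The cells describe the noise: the equation itself is not discretized.

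Throughout, $c$ and $C$ denote positive constants depending only on $d,f,M,h,\sigma$, and $L$ is sufficiently large in terms of these. We identify functions that are constant on cells with vectors in $\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the associated matrix norm, and we put $B=3M$.

Let $K=\mathcal L^{-1}$, let $P$ average over each cell, and let $P^\perp=\mathrm{Id}-P$. For $y\in\mathbb R^N$, the equation
$$
u=Ky+KP^\perp(\lambda f(u)+g_0) \tag{4}
$$
is a contraction with constant at most $1/2$ (Lemma 1). Call its solution $U(y)$, and define
$$
\Phi(y)=y-P\big(\lambda f(U(y))+g_0\big),\qquad J(y)=\Phi'(y).
$$
These maps do not depend on $g$. We add the subscript $\lambda$ when needed. By construction,
$$
\mathcal LU(y)-\lambda f(U(y))-g_0=\Phi(y),\qquad P\mathcal LU(y)=y. \tag{5}
$$
Conversely, if $u\in H_0^1(\Omega)$ and $\mathcal Lu-\lambda f(u)-g_0$ is constant on cells, then $u=U(P\mathcal Lu)$. Hence $U$ is a bijection from the solutions of $\Phi(y)=g$ to the solutions of (1).

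**Theorem 1 (number of solutions).** Under Assumption 1,
$$
\mathbb E\mathcal N\le e^{CL^d},\qquad \mathbb P\big(\mathcal N\ge e^{cL^d}\big)\ge1-C(\log L)^dL^{-d}.
$$

### 3.2 Structure of the search

Fix a sufficiently large integer $\alpha\ge10$, independent of $L$, and set
$$
\eta=N^{-\alpha},\qquad r_0=\eta/N,\qquad w=(4\alpha+10)\log N.
$$
Number the cells in decreasing order of the maximum norm of their centers, breaking ties arbitrarily. The last cells then form a shrinking cube at the origin.

**Boxes.** A box of stage $k\le N$ is a product of $k$ closed intervals of the grid $2r_0\mathbb Z$. It constrains $y_1,\dots,y_k$. For $k<N$, its children are obtained by appending each grid interval that meets $[g_{k+1}-B,g_{k+1}+B]$. Boxes of stage $k\ge N$ are called *full*. The children of a full box are its two halves, with the coordinates bisected in cyclic order.

At stage $k<N$, the *hole* $H$ is the union of the cells $k+1,\dots,N$. The *tested set* $T$ consists of the cells at distance at least $w$ from $H$. For full boxes, $H$ is empty and all cells are tested.

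**Newton loss of a box.** Let $Q$ have center $z$ and largest half-width $r$. Complete $z$ by setting $z_i=g_i$ on the hole. Let $\Gamma$ be the diagonal matrix of half-widths, with zeros on the hole. Define
$$
A=r^{-1}1_TJ(z)\Gamma,\qquad b=r^{-1}1_T(\Phi(z)-g),\qquad \mathcal E(v)=|Av+b|^2,\quad v\in[-1,1]^N.
$$
Thus $\mathcal E(v)$ is the normalized Newton loss of the step $\Gamma v$ on the tested cells.

Let $\mathcal O$ be any map $(A,b)\mapsto v\in[-1,1]^N$, for example a trained network. The search starts with the children of the stage-zero box, which imposes no constraint. It treats each box $Q$ as follows.

1. **Propose.** Compute $v=\mathcal O(A,b)$ and $q=Av+b$.
2. **Test.** If $|q|\le2\eta$, *keep* $Q$. Otherwise, if
$$\langle q,b\rangle-\|A^\top q\|_1>\eta|q|, \tag{6}$$
*discard* $Q$. If neither holds, *fall back*: replace $v$ by the result of $\eta^{-6}$ projected gradient iterations for $\mathcal E$, with step size $1/N$ and initial point $0$, and repeat the test.
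3. **Certify.** If $Q$ is full and kept, and the least singular value of $J(z)$ is at least $r^{1/5}$, compute $z^+=z-J(z)^{-1}(\Phi(z)-g)$. If $\operatorname{dist}_\infty(z^+,\partial Q)>r^{6/5}$, *retire* $Q$, and in that case output $U(z)$ if $z^+\in Q$.
4. **Branch.** If $Q$ is kept and not retired, treat its children.

We call the treatment of one box a *step*. It uses one evaluation of $U,\Phi,J$, one call of $\mathcal O$, and at most $L^C$ operations on real numbers. Evaluating $U,\Phi,J$ means solving the contraction (4) and its linearization. We regard these well-posed solves as exact.

The *maximal search* is the variant that keeps a box precisely when $\min\mathcal E\le4\eta^2$. Let $W$ be the number of boxes it treats. This number does not depend on $\mathcal O$.

**Theorem 2 (all solutions at nearly optimal cost).** Under Assumption 1, for every $\mathcal O$ the search takes at most $W$ steps, and
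$$
\mathbb EW\le\exp\big(C(\log L)^{2d}\big)\,\mathbb E\mathcal N.
$$
In particular, the search terminates almost surely. From each output, Newton's iteration (3) converges quadratically in $L^\infty(\Omega)$ to a solution of (1). On termination, this gives a bijection between the outputs and the set of all solutions.

**Remark 2.** The ratio $\mathbb EW/\mathbb E\mathcal N$ bounds the long-run number of steps per solution over independent instances. By Theorem 1, it is smaller than every fixed positive power of $\mathbb E\mathcal N$ for large $L$. For a single instance, Markov's inequality and Theorem 1 give $W\le\mathcal N^C$ with probability tending to one.

### 3.3 Loss function of the learned operator

Training affects only how often the fallback is needed. Define a probability measure $\mu$ on pairs $(A,b)$ by
$$
\int\varphi\,d\mu=\frac1{\mathbb EW}\,\mathbb E\sum_Q\varphi(A_Q,b_Q),
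$$
where the sum runs over the boxes of the maximal search. For measurable $\mathcal O$, the excess Newton loss is
$$
\mathcal R(\mathcal O)=\int\big[\mathcal E(\mathcal O(A,b))-\min\mathcal E\big]\,d\mu.
$$
Neither $\mu$ nor the subtracted term depends on $\mathcal O$. Minimizing $\mathcal R$ therefore amounts to minimizing the mean Newton loss, which involves no labels.

**Theorem 3 (learned steps).** Under Assumption 1, the expected number of fallbacks is at most $L^C\mathcal R(\mathcal O)\,\mathbb EW$. There is a network of size $L^C$, with ReLU and product units, for which the search never falls back.

## 4 Conclusion

For the randomly perturbed equation (1), the complete solution set can be computed and certified at an expected cost nearly proportional to its expected size. The Newton loss, introduced in [1] for training, also supplies the test that makes this possible.

The result is asymptotic, and its constants are large when $\sigma$ is small. The nearly linear bound compares expectations; for individual instances we prove only the polynomial bound of Remark 2. We do not analyze discretization error in (4), rounding, or the convergence of training. The proof uses self-adjointness, the maximum principle and the Lipschitz continuity of the logarithm of the noise density, so it does not cover the Gray–Scott system or Gaussian noise. Whether the cost per solution can be made polynomial in $L$ remains open.

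## Appendix A. Supplemental material for the proofs

### A.1 Preliminaries

Let $p$ be the density of $g$ on $\mathbb R^N$. It satisfies
$$
p(y)\le e^{\|y-y'\|_1/\sigma}p(y'),\qquad \mathbb P(\|g\|_\infty>N^2)\le Ne^{-N^2/\sigma}. \tag{7}
$$
We write $\mathbb P_g,\mathbb E_g$ for probability and expectation at fixed $\lambda$. We use four standard facts.

**Area formula [22].** Since $\Phi$ is Lipschitz and $C^1$,
$$
\mathbb E_g\mathcal N=\int_{\mathbb R^N}|\det J(y)|\,p(\Phi(y))\,dy. \tag{8}
$$

**Kantorovich's theorem [23].** Let $\Psi$ be a map of a Banach space to itself with $\Lambda$-Lipschitz derivative. Suppose that $\|\Psi'(x_0)^{-1}\|\le1/s$, $\|\Psi'(x_0)^{-1}\Psi(x_0)\|\le\beta$ and $\Lambda\beta/s\le1/4$. Then Newton's iteration from $x_0$ converges quadratically to a zero within $2\beta$ of $x_0$. There is no other zero within $s/\Lambda$ of $x_0$.

**Zonotope volume [24].** The volume of a Minkowski sum of segments in $\mathbb R^N$ is the sum of the absolute determinants of all $N$-element subfamilies of the segment vectors.

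**Projected gradient [25, Theorem 3.1].** Consider a convex function with $\Lambda$-Lipschitz gradient, minimized over a closed convex set at $v^*$. Then $t$ projected gradient iterations with step size $1/\Lambda$, started at $v_0$, give an excess value at most $\Lambda|v_0-v^*|^2/(2t)$.

**Lemma 1.** If $h_0$ is small, (4) is a contraction on $L^\infty$ with constant at most $1/2$, and the following hold.

(a) $\|\Phi(y)-y\|_\infty\le B$. The maps $U$ and $\Phi$ are $C$-Lipschitz in $(y,\lambda)$ in the maximum norms.

(b) $\|J\|\le C$ and $\|J_\lambda(y)-J_{\lambda'}(y')\|\le C(\|y-y'\|_\infty+|\lambda-\lambda'|)$.

(c) If $y=y'$ outside a union of cells $H$, and cell $i$ has distance at least $w$ from $H$, then $|\Phi_i(y)-\Phi_i(y')|\le Ce^{-w/2}\|y-y'\|_\infty$.

*Proof.* Let $G$ be the fundamental solution of $-\Delta+1$ on $\mathbb R^d$. It is positive and radial, $\int G=1$, and $\int(G+|\nabla G|)e^{|x|/2}dx<\infty$. For bounded $\varphi$ we have $K\varphi=G*\tilde\varphi$ on $\Omega$, where $\tilde\varphi$ is the extension by odd reflections. In particular, $K$ has norm at most one on $L^\infty$.

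Let $\omega>0$ be a weight on $\Omega$ whose logarithm is $\frac12$-Lipschitz. For $x\in\Omega$ and $x'\in\mathbb R^d$,
$$|\tilde\varphi(x')|\le\|\omega\varphi\|_\infty\,\omega(x)^{-1}e^{|x-x'|/2}.$$
Reflections map cells to cells. In $KP^\perp\varphi(x)$ we may therefore move $P^\perp$ onto $G(x-\cdot)$ and apply the $L^1$ Poincaré inequality on each cell. With a dimensional constant $C_d\ge1$ and $\kappa=C_dh$, this gives
$$
\|\omega K\varphi\|_\infty\le C_d\|\omega\varphi\|_\infty,\qquad \|\omega KP^\perp\varphi\|_\infty\le\kappa\|\omega\varphi\|_\infty. \tag{9}
$$
On $L^2$, the operator $K$ has norm at most one, and $KP^\perp=(P^\perp K)^*$ has norm at most $\kappa$ by the $L^2$ Poincaré inequality.

Require $M^2\kappa\le1/16$, noting that $M>1$. Taking $\omega=1$ gives the contraction property, part (a), and
$$
\|U_\lambda(y)-U_{\lambda'}(y)\|_\infty\le2M\kappa|\lambda-\lambda'|. \tag{10}
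$$
Put $V=\lambda f'(U(y))$. The implicit function theorem gives
$$
U'=(\mathrm{Id}-KP^\perp V)^{-1}K,\qquad J=\mathrm{Id}-PVU'.
$$
The inverse has norm at most $2$ on both $L^2$ and $L^\infty$. Since $V$ is Lipschitz in $(y,\lambda)$ in the maximum norm, (b) follows. For (c), subtract the two instances of (4) and apply (9) with $\omega=e^{\operatorname{dist}(\cdot,H)/2}$. ∎

We record two consequences. If $\|y-z\|_\infty\le r\le r_0$, then
$$
|\Phi(y)-\Phi(z)-J(z)(y-z)|\le C\sqrt N\,r^2\le\eta r/2. \tag{11}
$$
If $y=y'$ outside the hole and $\|y-y'\|_\infty\le2N^2$, then, because $e^{-w/2}=\eta r_0N^{-4}$,
$$
|1_T(\Phi(y)-\Phi(y'))|\le CN^{5/2}e^{-w/2}\le\eta r_0/2. \tag{12}
$$

**Lemma 2.** Fix $y$, and let $n(\lambda,s)$ be the number of singular values of $J_\lambda(y)$ that are at most $s$. If $I'\subset[1,2]$ is an interval of length $\ell$, $\lambda_0\in I'$ and $0<s\le\ell\le c$, then
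$$
\int_{I'}n(\lambda,s)\,d\lambda\le Cs\,n(\lambda_0,C\ell).
$$

*Proof.* Norms of functions in this proof are $L^2$ norms. Let $\mu_j(\lambda)$ be the ordered Dirichlet eigenvalues of $\mathcal L-V$, and put $m(\lambda,s)=\#\{j:|\mu_j(\lambda)|\le s\}$.

**Step 1:** For $s\le1/2$, we claim that
$$
n(\lambda,s)\le m(\lambda,Cs),\qquad m(\lambda,s)\le n(\lambda,Cs). \tag{13}
$$
Suppose $\|Jv\|\le s\|v\|$, and put $\psi=U'v$. Then $(\mathcal L-V)\psi=Jv=v-PV\psi$. Hence $\|v\|\le4M\|\psi\|$ and $\|(\mathcal L-V)\psi\|\le4Ms\|\psi\|$.

Conversely, suppose $\rho=(\mathcal L-V)\psi$ satisfies $\|\rho\|\le s\|\psi\|$, and put $v=P\mathcal L\psi$. Then
$$
\psi-U'v=(\mathrm{Id}-KP^\perp V)^{-1}KP^\perp\rho,\qquad Jv=P\rho+PV(\psi-U'v).
$$
Hence $\|\psi-U'v\|\le s\|\psi\|$, so $\|\psi\|\le4\|v\|$ and $\|Jv\|\le Cs\|v\|$.

Both linear maps are injective on the corresponding spectral subspaces, and the min-max principle gives (13).

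**Step 2:** Each $\mu_j$ is $C$-Lipschitz. Moreover, $\mu_j(\lambda)/\lambda$ is the $j$th eigenvalue of $\lambda^{-1}\mathcal L-f'(U_\lambda(y))$. Since $\mathcal L\ge1$, (10) shows that it decreases at rate at least $\frac14-2M^2\kappa\ge\frac18$.

Thus $|\mu_j|\le Cs$ only on a set of $\lambda$ of measure at most $16Cs$. If this set meets $I'$, then $|\mu_j(\lambda_0)|$ is at most a constant times $\ell$. Sum over $j$ and use both inequalities in (13). ∎

### A.2 Proof of Theorem 1

We first construct a local forcing that supports two different states regardless of its surroundings.

**Lemma 3.** For each $\lambda\in[1,2]$ there are $R,\varepsilon>0$, functions $\underline u,\overline u\in C^2(\{|x|\le R\})$, and a bounded compactly supported function $\gamma$ on $\mathbb R^d$ such that $\underline u(0)\ge\overline u(0)+\varepsilon$ and
$$
\mathcal L\underline u-\lambda f(\underline u)+\varepsilon\le\gamma\le\mathcal L\overline u-\lambda f(\overline u)-\varepsilon\quad\text{for }|x|<R, \tag{14}
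$$
$$
\underline u+4B\le G*\gamma\le\overline u-4B\quad\text{for }|x|=R. \tag{15}
$$
These data can be chosen from a finite list depending only on $d,f,M$.

*Proof.* We take $\overline u$ and $\phi=\underline u-\overline u$ radial, with $\phi(0)>0$, $\phi'(0)=0$ and
$$
t^{1-d}(t^{d-1}\phi')'=\phi-\lambda\big(f(\overline u+\phi)-f(\overline u)\big)+4\varepsilon. \tag{16}
$$
We regard $\overline u$ as a control. At first we take it piecewise constant, with $\varepsilon=0$.

**Step 1:** Start with $\overline u\equiv a$, where $f'(a)>1$. As $\phi(0)\downarrow0$, the function $\phi/\phi(0)$ converges in $C^1_{\rm loc}$ to the regular radial solution of $\Delta\psi+(\lambda f'(a)-1)\psi=0$ with $\psi(0)=1$. This solution has a simple first zero. So for small $\phi(0)$ there is $t_1>0$ with $\phi(t_1)=-\delta<0$ and $\phi'(t_1)<0$.

**Step 2:** For every real $\xi$ we have $\inf_{a'}|f(a'+\xi)-f(a')|=0$. Otherwise this continuous difference would have one sign and stay away from zero, making $f$ unbounded.

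At $t_1$, and whenever $\phi$ has dropped by a further $\delta/(8M)$, reset $\overline u$ to a constant with $\lambda|f(\overline u+\phi)-f(\overline u)|\le\delta/4$. Between resets this quantity stays at most $\delta/2$, so the right side of (16) is at most $-\delta/2$. Hence $\phi'$ remains negative and $t^{d-1}\phi'\le-\delta(t^d-t_1^d)/(2d)$. After finitely many resets we reach a radius $R$ with $\phi(R)<-8B$.

**Step 3:** Smooth the jumps of $\overline u$ over short intervals, and take $0<\varepsilon\le\phi(0)$ small. By continuous dependence, $\phi(R)<-8B$ still holds. Put $\gamma=\mathcal L\overline u-\lambda f(\overline u)-2\varepsilon$ for $|x|<R$. By (16), both inequalities in (14) hold with margin $2\varepsilon$.

Let $\gamma$ be constant on $R\le|x|<R+1$ and zero beyond. Since $G$ is positive and radial, this constant can be chosen so that $G*\gamma=\overline u-4B$ on $|x|=R$. This gives (15).

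The same data work for all parameters within $\varepsilon/M$ of $\lambda$. Compactness of $[1,2]$ gives a finite list. ∎

Fix $\lambda$ and a union of cells $H$. A *site* of $H$ is a point $x_0\in(3R\mathbb Z)^d$ at distance greater than $w$ from $\mathbb R^d\setminus H$. Write $\gamma_{x_0}=\gamma(\cdot-x_0)$. Call the site *favorable* if
$$
|g-P(\gamma_{x_0}-g_0)|(x)\le\varepsilon_1e^{|x-x_0|/2}\quad\text{for a.e. }|x-x_0|<w. \tag{17}
$$
We fix $\varepsilon_1>0$ and $h_0$ so that, for all data in the finite list,
$$
C_d\varepsilon_1e^{R/2}+\kappa(M+\|\gamma\|_\infty)\le\varepsilon/(2M). \tag{18}
$$

Condition (17) imposes independent conditions on the cells. Each has probability at least $c$, and a cell at distance $t$ from $x_0$ fails with probability at most $C\exp(-ce^{t/2})$. These failure bounds are summable, so every site is favorable with probability at least a positive constant. Let $X_H$ be the number of favorable sites. It depends on $g$ only through its restriction $g_H$.

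**Lemma 4.** Let $\hat y\in\mathbb R^N$ satisfy $\hat y=g$ on $H$ and $\|\hat y\|_\infty\le2N^2$. There are $2^{X_H}$ points $y$, pairwise at distance at least $c$ in the maximum norm, such that
$$
y=\hat y\ \text{ outside }H,\qquad \Phi(y)=g\ \text{ on }H.
$$

*Proof.* By (5) and its converse, each solution of the Dirichlet problem
$$
\mathcal Lu=\hat y+(\mathrm{Id}-1_{\Omega\setminus H}P)(\lambda f(u)+g_0) \tag{19}
$$
gives such a point $y=P\mathcal Lu$, with $u=U(y)$.

For a favorable site $x_0$, define
$$
\theta=K(\hat y+g_0-\gamma_{x_0})=K\big(\hat y-P(\gamma_{x_0}-g_0)\big)+KP^\perp(g_0-\gamma_{x_0}).
$$
Since $\varepsilon_1e^{w/2}\ge2N^2+C$, inequality (17) holds on all of $\Omega$ with $\hat y$ in place of $g$. Apply (9) with $\omega=e^{-|x-x_0|/2}$ to the first term and with $\omega=1$ to the second. By (18), $|\theta|\le\varepsilon/(2M)$ on the ball of radius $R$ about $x_0$. Translate $\underline u,\overline u$ to this ball. The balls of different sites are disjoint and lie in $H$.

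Assign a sign to each favorable site. In its ball, replace $f(u)$ in (19) by $f(\max(u,\underline u+\theta))$ for a plus sign, and by $f(\min(u,\overline u+\theta))$ for a minus sign. The modified nonlinearity is bounded and continuous in $u$, so Schauder's theorem gives a solution $u$.

We have $|\mathcal Lu-\hat y|\le2B$, and therefore $|u-\theta-K\gamma_{x_0}|\le3B$. On the ball, $|K\gamma_{x_0}-G*\gamma_{x_0}|\le Ce^{-w/2}\le B$. By (15),
$$\underline u+\theta\le u\le\overline u+\theta\quad\text{on the boundary of the ball.}$$

Suppose the sign is plus. At points of the ball where $u<\underline u+\theta$, (14) gives
$$
\mathcal L(u-\theta-\underline u)=\lambda f(\underline u+\theta)+\gamma_{x_0}-\mathcal L\underline u\ge\varepsilon-2M|\theta|\ge0.
$$
Testing with the negative part of $u-\theta-\underline u$ shows that $u\ge\underline u+\theta$ throughout the ball. For a minus sign, the same argument gives $u\le\overline u+\theta$.

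Thus the modifications are inactive, and $u$ solves (19). Two different sign patterns give solutions that differ by at least $\varepsilon$ at some site. Since $U$ is Lipschitz, the corresponding points $y$ are $c$-separated. ∎

*Proof of Theorem 1.* Lemma 1 and (7) give $|\det J(y)|\,p(\Phi(y))\le e^{CN}p(y)$. The upper bound follows from (8).

For the lower bound, take $H=\Omega$. Then $\mathbb E_gX_\Omega\ge cL^d$. The events (17) are independent for sites more than $3w$ apart, so at fixed $\lambda$ the variance of $X_\Omega$ is at most $Cw^dL^d$. Apply Chebyshev's inequality, the tail bound in (7), and Lemma 4 with $\hat y=g$. ∎

### A.3 Proof of Theorem 2

Steps 1 and 2 prove correctness. Steps 3 to 7 bound the cost.

**Step 1: The test always reaches a decision and never loses a solution.**

The left side of (6) is the minimum of $\langle q,Av'+b\rangle$ over $v'\in[-1,1]^N$. So (6) implies $\min\mathcal E>\eta^2$.

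Suppose $\Phi(y^*)=g$ and $y^*$ satisfies the constraints of $Q$. By Lemma 1(a), $\|y^*-g\|_\infty\le B$. Replace $y^*$ by $g$ on the hole and write the result as $z+\Gamma v$ with $v\in[-1,1]^N$. Then (11) and (12) give $|Av+b|\le\eta$. For a full box, only (11) is needed. Hence $Q$ is not discarded. Moreover, $y^*$ satisfies the constraints of some child of $Q$.

Now suppose that a vector $v$ leaves the test undecided. Then $|q|>2\eta$, and some $v'\in[-1,1]^N$ satisfies
$$\langle q,A(v-v')\rangle\ge|q|^2-\eta|q|>2\eta^2.$$
Also $|A(v-v')|^2\le CN\le N^2$. With $t=\eta^2/N^2$, we obtain
$$\mathcal E(v+t(v'-v))\le\mathcal E(v)-4t\eta^2+t^2N^2=\mathcal E(v)-3\eta^4/N^2.$$
Therefore
$$
\text{the test is undecided at }v\quad\Longrightarrow\quad\mathcal E(v)-\min\mathcal E\ge\eta^5. \tag{20}
$$
The gradient of $\mathcal E$ is $N$-Lipschitz, so the fallback has excess at most $N^2\eta^6/2<\eta^5$. It therefore always decides the test.

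Every kept box has $\min\mathcal E\le4\eta^2$, and the retirement rule does not involve $\mathcal O$. Hence each run is a subtree of the maximal search and takes at most $W$ steps.

**Step 2: The outputs correspond bijectively to the solutions.**

Let $Q$ be retired, and put $s=r^{1/5}$. Recall that $r\le N^{-11}$. Since $Q$ is kept, $|\Phi(z)-g|\le C\sqrt N\,r$, and thus
$$|z^+-z|\le\beta:=C\sqrt N\,r^{4/5}.$$
Kantorovich's theorem gives a solution $y^*$ within $2\beta$ of $z$. It is the only solution within distance $cs$ of $z$, and this ball contains $Q$. Taylor's formula gives
$$|z^+-y^*|\le C\beta^2/s\le CNr^{7/5}<r^{6/5}.$$
So $Q$ contains a solution exactly when $z^+\in Q$. In that case the solution is $y^*$, and it is interior to $Q$.

If the search terminates, Step 1 places every solution in a retired box. Retired boxes have disjoint interiors, so each solution produces exactly one output.

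It remains to consider iteration (3). This is Newton's method on $L^\infty$ for
$$\Psi(u)=u-K(\lambda f(u)+g_0+g),$$
whose derivative is $2M$-Lipschitz. At $u_0=U(z)$, (5) gives $\|\Psi(u_0)\|_\infty\le C\sqrt N\,r$. The equation $\Psi'(u_0)\psi=\rho$ is equivalent to
$$
\psi=(\mathrm{Id}-KP^\perp V)^{-1}(Kv+\rho),\qquad J(z)v=PV(\mathrm{Id}-KP^\perp V)^{-1}\rho,
$$
as one sees by setting $v=PV\psi$. Hence $\Psi'(u_0)^{-1}$ has norm at most $C\sqrt N/s$.

Since $N^{3/2}r^{3/5}\to0$, Kantorovich's theorem applies to $\Psi$. Its uniqueness radius is at least $cs/\sqrt N$, which exceeds $\|U(y^*)-u_0\|_\infty\le C\beta$. So iteration (3) converges quadratically to $U(y^*)$.

**Step 3: Regularizing the determinant costs only a polynomial factor.**

Put $\tau=N^2\eta$, and define
$$D_\lambda(y)=\prod_{j=1}^N\big(s_j(\lambda)+\tau\big),$$
where $s_j(\lambda)$ are the ordered singular values of $J_\lambda(y)$. We claim that, for every $\lambda_0\in I$,
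$$
\int_{\mathbb R^N}D_{\lambda_0}(y)\,p(\Phi_{\lambda_0}(y))\,dy\le C\tau^{-1}\,\mathbb E\mathcal N. \tag{21}
$$

Fix $y$. Write $t_j=s_j(\lambda_0)+\tau$ and
$$F(\ell)=\sum_j\log(1+\ell/t_j),\qquad\text{so that}\qquad \ell F'(\ell)=\sum_j\frac{\ell}{t_j+\ell}.$$
For $\tau\le\ell\le1/N$, choose an interval $I_\ell\subset I$ of length $\ell$ containing $\lambda_0$. By Lemma 1(b), $|s_j(\lambda)-s_j(\lambda_0)|\le C_1\ell$ on $I_\ell$, with $C_1\ge1$. Therefore
$$
\log\frac{t_j+\ell}{s_j(\lambda)}\le
\begin{cases}C\ell/(t_j+\ell),&s_j(\lambda_0)>2C_1\ell,\\[2pt] C+\log_+(\ell/s_j(\lambda)),&s_j(\lambda_0)\le2C_1\ell.\end{cases}
$$
By Lemma 2,
$$
\frac1\ell\int_{I_\ell}\sum_j\log_+\frac{\ell}{s_j(\lambda)}\,d\lambda
=\frac1\ell\int_0^\ell\int_{I_\ell}n(\lambda,s)\,d\lambda\,\frac{ds}s\le Cn(\lambda_0,C\ell).
$$
Each index counted by $n(\lambda_0,C\ell)$ contributes at least a positive constant to $\ell F'(\ell)$. Summing over $j$ gives
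$$
\frac1\ell\int_{I_\ell}\log|\det J_\lambda(y)|\,d\lambda\ge\log D_{\lambda_0}(y)+F(\ell)-C_2\,\ell F'(\ell), \tag{22}
$$
where $C_2$ does not depend on $\alpha$. We now fix $\alpha\ge\max(10,2C_2+3)$.

There is an $\ell\in[\tau,1/N]$ with $C_2\ell F'(\ell)\le F(\ell)+1$. Otherwise, integration would give
$$F(1/N)+1\ge(N\tau)^{-1/C_2}\ge N^2,$$
whereas $F(1/N)\le N\log(1+N^{\alpha-3})$.

For this $\ell$, (22) and Jensen's inequality give $D_{\lambda_0}(y)\le e\tau^{-1}\int_{I_\ell}|\det J_\lambda(y)|\,d\lambda$. On $I_\ell$ we have $\|\Phi_\lambda(y)-\Phi_{\lambda_0}(y)\|_1\le CN\ell\le C$. Thus (7) yields
$$
D_{\lambda_0}(y)\,p(\Phi_{\lambda_0}(y))\le C\tau^{-1}\int_I|\det J_\lambda(y)|\,p(\Phi_\lambda(y))\,d\lambda.
$$
Integrating in $y$ and using (8) proves (21).

**Step 4: Counting full boxes.**

From now on we consider the maximal search. At each stage $k\ge N$, its boxes belong to a deterministic tiling of $\mathbb R^N$, with half-widths in $\{r/2,r\}$. Call a tile $Q$ with center $z$ *admissible* if
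$$
g\in Z_Q:=\Phi(z)+J(z)(Q-z)+[-4\eta r,4\eta r]^N.
$$
Every kept full box is admissible.

The set $Z_Q$ is a zonotope. A minor of $J(z)$ of order $N-m$ is bounded in absolute value by the product of the $N-m$ largest singular values, hence by $\tau^{-m}D_\lambda(z)$. Each side of $Q$ has length at least $r$. Therefore
$$
\operatorname{vol}Z_Q\le D_\lambda(z)\operatorname{vol}Q\sum_{m=0}^N\binom Nm^2\Big(\frac{8\eta}{\tau}\Big)^m\le e^8D_\lambda(z)\operatorname{vol}Q.
$$
For $y\in Q$, Lemma 1(b) gives $D_\lambda(z)\le(1+Cr/\tau)^ND_\lambda(y)\le CD_\lambda(y)$. Also, each point of $Z_Q$ is within $\ell^1$-distance $CNr\le C$ of $\Phi(y)$. By (7),
$$
\mathbb P_g(Q\text{ admissible})\le C\int_QD_\lambda(y)\,p(\Phi(y))\,dy\le e^{CN}\int_Qp(y)\,dy. \tag{23}
$$
Sum the first inequality over the tiling and use (21). For every $\lambda\in I$ and every stage $k\ge N$,
$$
\mathbb E_g\,\#\{\text{admissible tiles}\}\le N^C\,\mathbb E\mathcal N. \tag{24}
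$$

**Step 5: Very small boxes contribute little.**

A kept full box can fail to retire in two ways.

First, the least singular value of $J(z)$ may be below $r^{1/5}$. For a fixed tile, this event depends only on $\lambda$. Cover $[1,2]$ by intervals of small constant length and apply Lemma 2. The event has probability at most $CNr^{1/5}/|I|\le CN^2r^{1/5}$. By (23), the probability that it occurs and $Q$ is kept is at most $e^{CN}r^{1/5}\int_Qp$.

Second, $z^+$ may lie in the shell $\Sigma=\{y:\operatorname{dist}_\infty(y,\partial Q)\le r^{6/5}\}$. Since $Nr^{1/5}\le1$,
$$\operatorname{vol}\Sigma\le\big[(1+2r^{1/5})^N-(1-2r^{1/5})^N\big]\operatorname{vol}Q\le CNr^{1/5}\operatorname{vol}Q.$$
In this case $g\in\Phi(z)+J(z)(\Sigma-z)$. This set has volume at most $C^N\operatorname{vol}\Sigma$, and on it $p\le e^{CN}\min_Qp$. The probability is again at most $e^{CN}r^{1/5}\int_Qp$.

Summing over the tiling, the expected number of kept, unretired boxes at one stage is at most $e^{CN}r^{1/5}$. At stage $N+j$ we have $r=r_02^{-\lfloor j/N\rfloor}$. Hence, for a large constant $C_3$, the stages with $j\ge C_3N^2$ contribute at most one in total. Using (24) for the other stages, and $\mathbb E\mathcal N\ge1$, we obtain
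$$
\mathbb E\,\#\{\text{kept, unretired full boxes}\}\le N^C\,\mathbb E\mathcal N. \tag{25}
$$

**Step 6: Counting partial boxes.**

Fix $\lambda\in I$ and a stage $1\le k<N$. By the ordering of the cells, $(0,\ell)^d\subset H\subset[0,\ell+h]^d$ for some $\ell\ge0$. Let $S$ be the set of cells in neither $H$ nor $T$. Then
$$
|S|\le C(\ell+w)^{d-1}w,\qquad\text{and}\qquad \mathbb E_gX_H\ge c\ell^d\ \text{ if }\ell\ge4w. \tag{26}
$$
The vectors $g_T,g_S,g_H$ are independent. Let $p_S$ be the density of $g_S$.

Let $Q\subset\mathbb R^k$ be a grid box with center $z$. On the event $\|g\|_\infty\le N^2$, only boxes $Q\subset[-2N^2,2N^2]^k$ are generated, so we consider only these. Define the event
$$
\mathcal A_Q=\big\{\exists\,y'\in Q:\ |1_T(\Phi(y',0)-g)|\le3\eta r_0\big\},
$$
where $(y',0)$ is extended by zero on the hole. This event depends only on $g_T$.

*Upper bound for keeping $Q$.* Suppose $Q$ is kept and $\|g\|_\infty\le N^2$. Then $\mathcal A_Q$ holds by (11) and (12). Since $Q$ was generated, we also have $|g_i-z_i|\le B+1$ for $i\in S$. Independence and (7) give
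$$
\mathbb P_g\big(Q\text{ kept},\ \|g\|_\infty\le N^2\big)\le\mathbb P_g(\mathcal A_Q)\,C^{|S|}p_S(z_S). \tag{27}
$$

*Lower bound for completing $Q$.* Let $Y_Q$ be the number of admissible tiles of stage $N$ whose first $k$ factors form $Q$. Fix $g_T$ for which $\mathcal A_Q$ holds, with witness $y'$, and fix $g_H$ with $\|g_H\|_\infty\le N^2$.

Apply Lemma 4 with $\hat y=(y',g_H)$. It gives $2^{X_H}$ points $y$, which do not depend on $g_S$. Their separation exceeds $2r_0$, so they lie in distinct tiles over $Q$. For each of them:

- On $H$, we have $\Phi(y)=g$. In particular, $\|y_H\|_\infty\le N^2+B$.
- On $T$, (12) gives $|\Phi_i(y)-g_i|\le\frac72\eta r_0$.
- On $S$, we have $|\Phi_i(y)-z_i|\le B+1$. So the event that $|\Phi_i(y)-g_i|\le\eta r_0$ for all $i\in S$ has probability at least $(c\eta r_0)^{|S|}p_S(z_S)$ over $g_S$.

When this last event occurs, (11) shows that the tile containing $y$ is admissible. The conditional expectation of $Y_Q$ is therefore at least $2^{X_H}(c\eta r_0)^{|S|}p_S(z_S)$.

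Since $X_H\le CN$, Jensen's inequality and (7) give
$$\mathbb E_g\big[2^{X_H};\ \|g_H\|_\infty\le N^2\big]\ge2^{\mathbb E_gX_H}-2^{CN}Ne^{-N^2/\sigma}\ge\tfrac12\,2^{\mathbb E_gX_H}.$$
Consequently,
$$
\mathbb E_gY_Q\ge\tfrac12\,\mathbb P_g(\mathcal A_Q)\,2^{\mathbb E_gX_H}(c\eta r_0)^{|S|}p_S(z_S). \tag{28}
$$

*Comparison.* The factors $\mathbb P_g(\mathcal A_Q)$ and $p_S(z_S)$ are common to (27) and (28), and $\sum_Q\mathbb E_gY_Q$ is bounded by (24). If $W_k$ is the number of kept boxes of stage $k$, we obtain
$$
\mathbb E_g\big[W_k;\ \|g\|_\infty\le N^2\big]\le N^C\exp\big(C|S|\log N-(\log2)\,\mathbb E_gX_H\big)\,\mathbb E\mathcal N.
$$
If $\ell<4w$, the exponent is at most $C(\log N)^{d+1}$ by (26). If $\ell\ge4w$, it is at most
$$C\ell^{d-1}(\log N)^2-c\ell^d\le C(\log N)^{2d}.$$
Finally, $W_k\le(C/r_0)^N\le e^{CN\log N}$ always holds. By (7), the event $\|g\|_\infty>N^2$ contributes at most one to the expectation. Averaging over $\lambda$ gives
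$$
\mathbb EW_k\le\exp\big(C(\log N)^{2d}\big)\,\mathbb E\mathcal N. \tag{29}
$$

**Step 7: Conclusion.**

A partial box has at most $C/r_0\le N^C$ children, and a full box has two. Hence
$$
W\le N^C\Big(1+\sum_{k=1}^{N-1}W_k\Big)+2\,\#\{\text{kept, unretired full boxes}\}.
$$
Since $\log N\le C\log L$, estimates (25) and (29) give the claimed bound on $\mathbb EW$. This bound is finite by Theorem 1, so the search terminates almost surely. ∎

### A.4 Proof of Theorem 3

By (20), a fallback occurs only at a box where the excess loss of $\mathcal O$ is at least $\eta^5$. Every treated box belongs to the maximal search. By Markov's inequality for $\mu$, the expected number of fallbacks is at most $\eta^{-5}\mathcal R(\mathcal O)\,\mathbb EW$, and $\eta^{-5}\le L^C$.

For the network, unroll the $\eta^{-6}$ iterations
$$
v\longmapsto\operatorname{clip}\big(v-2N^{-1}A^\top(Av+b)\big),\qquad \operatorname{clip}(t)=\operatorname{ReLU}(t+1)-\operatorname{ReLU}(t-1)-1,
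$$
starting from $v=0$. Each iteration uses $O(N^2)$ units and weights, so the total size is at most $L^C$. By Step 1 of the proof of Theorem 2, the output decides the test for every box. ∎
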